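# Bayesian Learning in Repeated Games Can Force Strict Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Consider a finite game repeated forever by Bayesian players who know their own payoffs and whose types are drawn once. Nyarko (1992) showed that myopic players who agree on null events end up in correlated equilibria of the true game. We prove a converse. Fix a strict correlated equilibrium and $\epsilon>0$. There are mutually absolutely continuous priors under which, with probability at least $1-\epsilon$, myopic players are certain of the game, **all** equilibria prescribe the same infinite path, and beliefs and empirical distributions converge to the given correlated equilibrium. If it has full support, the same holds for forward-looking players with any discount factors below one, when the priors may put small probability on myopic types. For myopic players, a sequential obedience condition allows the priors to be common. In particular, players with a common prior may, with high probability, never play the unique and strict Nash equilibrium of a game of which they are certain.

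## 1. Introduction.

Consider players who meet repeatedly, observe each other's actions, and revise their beliefs by Bayes' rule. Which equilibrium concept does this behavior justify? With independent types the answer is Nash equilibrium (Jordan, 1991). The answer is the same when each player's beliefs contain a grain of truth (Kalai and Lehrer, 1993). Nyarko (1992, 1994) allowed arbitrary types and asked only for ex ante agreement on null events, his condition (GH). The limit points are then correlated equilibria.

In Nyarko's example of a non-Nash limit, two players coordinate on a shared sequence of coin tosses. They could equally well ignore the tosses and repeat a Nash equilibrium. One might therefore hope that learning always has **some** path to Nash equilibrium, and that a suitable refinement would select it.

We show that this hope fails. For myopic players, every strict correlated equilibrium is, with probability arbitrarily close to one, the **only** long-run outcome for some priors satisfying (GH). If the correlated equilibrium leaves an action unused, we need not even assume that players know each other's strategies. If it has full support, the players may be arbitrarily patient. Hence in the elementary games of Myerson (1997), where strict correlated equilibria of full support are dense, no closed set that omits a correlated equilibrium is a valid long-run prediction, however one selects among equilibria. We also give two results for common priors.

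The closest earlier work concerns contagion through higher order beliefs, which goes back to Rubinstein (1989). Kajii and Morris (1997) gave a one-shot game whose unique Nash equilibrium is upset by a small amount of incomplete information. Oyama and Tercieux (2010) showed how much stronger one-shot contagion is when priors differ. We borrow random orderings of the players, and sequential obedience, from Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2024). Weinstein and Yildiz (2007, 2013) make any rationalizable behavior uniquely rationalizable for nearby types. In infinite games they control any finite number of dates, and the types concerned need not have high prior probability. Our Lemma 10.2 follows the idea of Weinstein and Yildiz (2016) of imitating commitment types by rational types. Here the imitators are myopic and know their own payoffs.

These results do not settle the long run, since learning works against contagion. (See Angeletos, Hellwig and Pavan, 2007, where it restores multiplicity.) We must control all dates at once, with payoffs that never change. Three obstacles arise.

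1. Condition (GH) forbids a fresh, independent disagreement of fixed size at each date.
2. Contagion usually starts from types with a dominant action. A myopic player who has used two different actions is known not to be such a type.
3. The types that start the contagion must disappear without setting off a contagion of disobedience.

Section 2 illustrates the results. Sections 3–5 set up the model, and sections 6–8 state the theorems. The theorems are proved in the appendix.

## 2. Examples.

**2.1. Chicken.** Consider the following game, from Aumann (1974).

| | YIELD | DARE |
|---|---|---|
| **YIELD** | 6,6 | 2,7 |
| **DARE** | 7,2 | 0,0 |

Let $q$ put probability $1/3$ on each profile other than (DARE, DARE). This correlated equilibrium pays each player 5, which no mixture of Nash equilibria does.

Draw an infinite sequence of recommendations from $q$ and tell each player its own coordinates. Also give the players adjacent integer "ranks," drawn once. Each sees only its own rank, and thinks the other has the higher rank with probability about $3/4$. This is their only disagreement. As long as both obey, play says nothing about ranks, so the disagreement is never resolved.

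Suppose higher ranks obey, while lower ranks may do anything. The gain from obeying YIELD is at least about $\frac34\cdot\frac12-\frac14>0$. The gain from obeying DARE is at least about $\frac34-\frac14\cdot2>0$. So obedience passes down the ranks.

To start the induction, we let very high ranks suspect that the opponent has other payoffs and is following a finite "script." Higher ranks suspect longer scripts. The suspicion of any one rank fades, in steps too small to disturb its obedience. At every date, however, all sufficiently high ranks still hold it.

> **RESULT 1:** Under (GH), convergence to a correlated equilibrium outside the convex hull of the Nash equilibria can occur, with high probability, in **EVERY** equilibrium.

**2.2. A Common Prior.** The next game adapts the cyclic games of Jordan (1993) and Kajii and Morris (1997). Four players sit in a ring and choose HEADS, TAILS or OUT. Players 2, 3 and 4 "win" by showing the same face as their predecessor. Player 1 wins by showing the face opposite to that of player 4. A face pays 1 if it wins and 0 otherwise. OUT pays 0.55.

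The only Nash equilibrium is all OUT, and it is strict. Indeed, a player uses a face only if its predecessor shows the face it needs with probability at least 0.55. Going around the ring, each player would then have a face of probability at least 0.55, and these four faces would all win. That is impossible.

Let $q$ be uniform on the eight profiles of faces with exactly one loser. Let ranks decrease around the ring from a uniformly chosen starting point. Under this **common** prior, each player's predecessor has the higher rank with probability $3/4$. If higher ranks obey, obedience wins with probability at least about $9/16$. This beats both OUT and the other face.

> **RESULT 2:** Myopic players may have a common prior, be certain of the game, and with high probability **NEVER** play its unique Nash equilibrium.

## 3. Some Terminology.

The set of players is $I=\{1,\dots,n\}$, with $n\ge2$. The subscript $-i$ refers to the players other than $i$. $\mathcal P(X)$ is the set of probability measures on $X$.

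A history $h$ is a finite sequence of action profiles. Its length is $|h|$, its $t$-th profile is $h_t$, and its first $t$ profiles form the prefix $h^t$. Player $i$'s action in $h_t$ is $h_{it}$.

## 4. The Basic Structure.

**4.1. Payoffs.** Player $i$ has a finite action set $S_i$ with at least two elements, and $S=\prod_iS_i$. Actions are chosen simultaneously at dates $t=1,2,\dots$ and then observed by all. An attribute vector $\theta_i=(u_i,\delta_i)$ consists of a payoff function $u_i:S\to\mathbb R$ and a discount factor $\delta_i\in[0,1)$. It is **myopic** if $\delta_i=0$. A game is a profile $\theta=(\theta_i)_{i\in I}$. In the theorems we normalize the payoffs of the given game to lie in $[0,1]$.

**4.2. Correlated Equilibria.** For $q\in\mathcal P(S)$ let $q_i$ be the marginal on $S_i$. An action $a\in S_i$ is **used** if $q_i(a)>0$, and $q(\cdot|a)$ is then the conditional on $S_{-i}$. The **margin** of $q$ is

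$$\kappa=\min\ \sum_{s_{-i}}q(s_{-i}|a)\,[u_i(a,s_{-i})-u_i(b,s_{-i})],$$

where the minimum is over players $i$, used actions $a$, and actions $b\ne a$. The distribution $q$ is a correlated equilibrium if $\kappa\ge0$, and is **strict** if $\kappa>0$. A game is **elementary** if it has a strict correlated equilibrium that uses every action. Chicken is elementary.

## 5. The Imperfect Information Problem.

**5.1. Types.** Player $i$ has a standard Borel type space $T_i$. Its type $\tau_i$ measurably determines its attribute vector, and payoffs are bounded across types. A **state** is an element of $T=\prod_iT_i$. Player $i$ has a prior $\pi_i\in\mathcal P(T)$. The priors have **disagreement at most $r$** if $\pi_i\le r\pi_j$ for all $i,j$. The case $r=1$ is a common prior.

**5.2. Bayesian Strategy Processes.** A behavior strategy measurably assigns a mixed action to each own type and history. Let each player $i$ have in mind a profile $\sigma^i$, made up of its own strategy and its conjectures about the others. Together with $\pi_i$ this induces $\mu_i\in\mathcal P(T\times S^\infty)$. We have a **Bayesian strategy process** (BSP) if:

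**(R)** For each $i$, $\mu_i$-almost surely and at every date, $i$'s continuation strategy maximizes its expected discounted payoff given its type and the history.

**(GH)** The measures $\mu_i$ are mutually absolutely continuous.

By (GH), "almost surely" means the same thing for all players. An **equilibrium** is a BSP in which all the $\sigma^i$ coincide. As in Nyarko (1992), "beliefs" are the forecasts $\mu_i(ds_{t+1}|s^t)$, which do not condition on types.

Nyarko's optimality condition (6.3) holds future play fixed when the current action is varied, so it amounts to (R) for myopic types. His Theorem 9.1 implies that in any BSP with myopic types, almost surely, every limit point of beliefs is a correlated equilibrium of the true game.

## 6. Every Strict Correlated Equilibrium Can Be Forced on Myopic Players.

**6.1. Definition.** Priors **force $q$ in $\theta$ on the set $E\subseteq T$** if:

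(i) the game is $\theta$ at every state in $E$;

(ii) an equilibrium exists;

(iii) there is a map $x:E\to S^\infty$ such that in every equilibrium, almost surely on $E$, the path of play is $x(\tau)$;

(iv) in every equilibrium, almost surely on $E$, each player's beliefs and the empirical distribution of play converge to $q$.

They **strongly** force $q$ if (iii) and (iv) hold in every BSP with these priors.

We say that $q$ **can be forced in $\theta$** if for every $\epsilon>0$ there are priors with finite disagreement that force it on a set $E$, where $\pi_i(E)\ge1-\epsilon$ for all $i$ and every player is certain of $\theta$ at each state in $E$. When $\theta$ is myopic, we require all types to be myopic.

**6.2. Theorem.** *Let $q$ be a strict correlated equilibrium of a myopic game $\theta$, with margin $\kappa$, and let $r>(n-1)/\kappa$. Then $q$ can be forced in $\theta$ with disagreement at most $r$. If some action of some player is unused, $q$ can be strongly forced.*

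The bound $r$ does not depend on $\epsilon$. Our priors involve only finitely many attribute vectors. They differ only in the distribution of one variable, which takes $n$ values and is drawn once.

**6.3. Corollary.** *Let $\theta$ be myopic. A distribution $q$ can be forced in every myopic game in some neighborhood of $\theta$ if and only if it is a strict correlated equilibrium of $\theta$.*

Sufficiency holds because strictness is an open condition. For necessity, Nyarko's theorem makes $q$ a correlated equilibrium of all nearby games. If a used action $a$ were tied with some $b\ne a$, adding a small constant to $u_i(b,\cdot)$ would contradict this.

## 7. Forward-Looking Players.

Patient players may try to teach, threaten or reward each other. The next result shows that suitable priors leave no room for this.

**7.1. Theorem.** *Let $\theta$ be a game with any discount factors in $[0,1)$. Every strict correlated equilibrium of its stage game with full support on $S$ can be forced in $\theta$.*

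Here the disagreement may depend on $\epsilon$ and on the discount factors, and the priors put small probability on myopic types.

**7.2. Corollary. (No Refinement).** *Let $\theta$ be elementary, with any discount factors. Let $\Sigma\subseteq\mathcal P(S)$ be a closed set that omits some correlated equilibrium. For every $\epsilon>0$ there are priors with finite disagreement under which equilibria exist and, in each of them, with probability at least $1-\epsilon$ the game is $\theta$ and beliefs and empirical distributions converge to a point outside $\Sigma$.*

To see this, mix the omitted equilibrium with a little of a strict one that uses all actions, and then with still less of the uniform distribution. The result is strict, has full support and lies outside $\Sigma$. Now apply Theorem 7.1.

## 8. What a Common Prior Can Force.

**8.1. Sequential Obedience.** An **order** is a bijection $\gamma:I\to\{1,\dots,n\}$. Define

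$$G_i^\gamma(a,b,s_{-i})=\min\{u_i(a,s'_{-i})-u_i(b,s'_{-i}):\ s'_j=s_j\text{ whenever }\gamma_j>\gamma_i\}.$$

This is the worst gain from $a$ over $b$ when only the players above $i$ can be trusted. Let $\nu_1,\dots,\nu_n$ be distributions over orders. We call $q$ **sequentially obedient** for $(\nu_i)$ if, for all $i$, all used $a$ and all $b\neq a$,

$$\sum_\gamma\nu_i(\gamma)\sum_{s_{-i}}q(s_{-i}|a)\,G_i^\gamma(a,b,s_{-i})>0.\tag{8.2}$$

**8.3. Theorem.** *Let $\theta$ be myopic and let $q$ be sequentially obedient for $(\nu_i)$, where $\nu_i\le r\nu_j$ for all $i,j$. Then $q$ can be forced in $\theta$ with disagreement at most $r$, and strongly so if some action is unused. In particular the prior is common if the $\nu_i$ coincide.*

In example 2.2, let every $\nu_i$ be uniform on the four rotations. The left side of (8.2) is $1/8$ against the other face and $1/80$ against OUT. Since OUT is unused, Result 2 holds in every BSP.

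**8.4. Remark.** Disagreement cannot simply be removed from Theorem 6.2. Take a myopic $2\times2$ coordination game with a strictly risk-dominant equilibrium. Kajii and Morris (1997) show that for each $\eta>0$ there is an $\epsilon'>0$ with the following property. Any one-shot game with countably many types and a common prior that gives this game probability at least $1-\epsilon'$ has an equilibrium playing the risk-dominant profile with probability at least $1-\eta$.

Choose such an equilibrium at every history where one is available. The public probability that the game is different is a martingale. If it starts below $\epsilon$, it ever exceeds $\epsilon'$ with probability at most $\epsilon/\epsilon'$. So common priors with countable support cannot force the other strict equilibrium. The priors we construct to force it do have countable support.

If we ask only for positive probability, a common prior can do much more.

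**8.5. Theorem.** *Let $q$ be a strict correlated equilibrium of a myopic game $\theta$. Suppose that for each $i$ at least two profiles in $S_{-i}$ contain an unused action. Then some common prior strongly forces $q$ in $\theta$ on a set of positive probability.*

The hypothesis on unused actions holds, for instance, if each player has two strictly dominated actions.

## 9. Concluding Remark.

Nyarko's theorem bounds the long-run behavior of myopic Bayesians by the correlated equilibria. In elementary games we have shown that no smaller closed set will do, even if the analyst may choose among equilibria. A justification of Nash equilibrium by learning must therefore restrict the priors, and a common prior is not restriction enough.

We have not determined which non-strict correlated equilibria can be forced in a single given game. Nor have we treated patient players when $q$ lacks full support, where reactions to detected deviations matter.

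## 10. Appendix. The Proofs.

We first build optimizing types that must follow a given finite history. We then attach them to the high ranks of a chain like that of example 2.1, and show that every rank must obey. Existence and convergence, parts (ii) and (iv) of Definition 6.1, are checked afterwards. We work with finite measures and normalize them at the end.

**10.1. Scripts.** Let $f$ be a history of length $L\ge1$. Consider a finite collection of myopic types, including a type of player $i$ called the **head**, and a finite measure on the states formed from them. The collection is **installed at scale $c>0$** in a type space if every player's prior:

- equals $c$ times this measure on these states;
- gives no mass to other states containing a member other than the head;
- gives mass at most $c$ to the other states containing the head.

The collection is a **script for $(i,f)$** if the following holds wherever it is installed: under any shared strategy profile for which its members satisfy (R), the head plays $f_{it}$ at $f^{t-1}$ for every $t\le L$. The script is **strong** if this conclusion also holds, almost surely, in every BSP.

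**10.2. Lemma.** *There is a script for every $(i,f)$. If some player has an action $z$ that it does not play in $f^{L-1}$, there is a strong script. All these scripts draw their attribute vectors from one finite set.*

**Proof.** We may take $c=1$. Put $N=4\max_l|S_l|$ and $\xi=1/(4N)$. Let $A\subset S_{-l}$ be the event that a given opponent of player $l$ takes a given action. A type of player $l$ **watches** $A$ if its payoff is

$$-\big(y(s_l)-1_A(s_{-l})\big)^2,$$

where the **marks** $y(a)$ are distinct multiples of $1/N$ in $(0,1)$. There are finitely many such payoff functions.

If the type gives $A$ probability $p$, its best replies are the actions with marks nearest to $p$. So $a$ is the unique best reply when $|p-y(a)|\le\xi$. The action with the lowest mark is the unique best reply when $p\le2\xi$, and the one with the highest mark when $p\ge1-\xi$.

We use induction on $L$. Pick $j\ne i$. Let $e=f_{L-1}$, or any profile if $L=1$.

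*The core.* The core types are the following.

- A type $\beta$ of player $j$ watches $\{s_i=e_i\}$. Its lowest mark is on $e_j$.
- A type $\alpha'$ of player $i$ watches $\{s_j=e_j\}$. Its highest mark is $3/4$, on $e_i$, and its next highest is $1/4$.
- The head $\alpha$ watches $\{s_j=e_j\}$. It has mark $1/2$ on $f_{iL}$ and marks at most $1/4$ elsewhere.
- Each remaining player has one type, which watches $\{s_j=e_j\}$.

These form two core states. The one containing $\alpha$ has mass $1/\xi$, and the one containing $\alpha'$ has mass $1/\xi^2$.

*The escorts.* Fix a core type, belonging to player $l$ and watching $A$. For each $t<L$ choose $p_t\in\mathcal P(S_{-l})$ with full support and $p_t(A)=y(f_{lt})$. There is one exception: for $\beta$ at $t=L-1$ take $p_t(A)=\xi$.

Let $W_L$ be the mass of the core states containing the type, and set $W_t=W_{t+1}/p_t(f_{-l,t})$. For each $t<L$ and each $b\in S_{-l}$ other than $f_{-l,t}$, add an **escort state of date $t$**, with mass $W_tp_t(b)$. In it the core type meets the heads of fresh scripts for the shorter history $(f^{t-1},(f_{lt},b))$. Install these scripts at scale $W_tp_t(b)$.

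*Dates before $L$.* We claim that each core type follows $f$ at every date $t<L$. Suppose this is so before date $t$, and fix a core type. The history $f^{t-1}$ is reached surely in its core states and in its escort states of date at least $t$. It is not reached in its earlier escort states. The surviving mass is

$$W_L+\sum_{v=t}^{L-1}(W_v-W_{v+1})=W_t.$$

In escort states of date $t$ the opponents now play $b$, and in later ones they play $f_{-l,t}$. Hence, if the watched player follows $f$ in the core states, $A$ has probability exactly $p_t(A)$ conditional on the surviving states.

For $\beta$, the share of the core states is $W_L/W_t\le p_{L-1}(f_{-j,L-1})\le\xi$. So $\beta$ follows $f$ whatever the other core types do. All other core types watch player $j$, whose type is $\beta$ in both core states. So they follow $f$ too. In the case of the head, states outside the script shift the probability of $A$ by at most $1/W_t\le\xi$, which does not alter the best reply. This proves the claim.

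*Date $L$.* At $f^{L-1}$ all escort states of the core types are excluded. Suppose $\beta$ plays $e_j$ with probability less than $1/2$. Then $\alpha'$ avoids $e_i$. So $\beta$ gives $e_i$ probability at most $\xi$ and plays $e_j$ surely, a contradiction. The head therefore gives $e_j$ probability at least $(1-\xi)/2>3/8$, and plays $f_{iL}$.

*Strong scripts.* Only the argument at date $L$ used a shared strategy profile. Every other step shows that a type has a unique best reply, and by (GH) all players then expect it almost surely. We now replace that argument. Let $j$ be the owner of $z$. The histories in escort states contain $z$ at most at their last date, so by induction their scripts may be taken strong.

Suppose first that $i\ne j$, and take $e_j\neq z$ if $L=1$. Delete $\alpha'$ and its core state. Give $\beta$ the payoff $-2$ from $z$, which is then strictly dominated. Let the head watch $\{s_j=z\}$, with its lowest mark on $f_{iL}$. Dates before $L$ are handled as above. At date $L$ the head gives $z$ probability at most $\xi$ and plays $f_{iL}$.

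Suppose next that $i=j$. Let the head be the only core type. It watches $\{s_l=f_{lL}\}$ for some $l\ne j$, with its highest mark on $f_{jL}$, and has escorts as above. In its one core state, of mass $1/\xi$, it meets the heads of the strong scripts for $f$ just built for the other players, installed at scale $1/\xi$. These follow $f$ through date $L$, and hence so does the head. //

**10.3. The Type Space.** Fix $\theta$, $q$, $\epsilon\in(0,1)$ and distributions $\nu_i$ over orders. The construction has parameters $\lambda\in(0,1)$, $C>0$, $\zeta>0$ and an integer $D\ge0$, to be chosen later. We take $D=0$ unless $q$ has full support. Let $Q=q^\infty$.

*Normal states.* Let $w$ be the probability on the integers with $w(k)$ proportional to $\lambda^{|k|}$. Choose $K$ with $w(\{|k|\le K-2n\})\ge1-\epsilon/3$. A **normal type** of player $l$ is a pair $(\rho,x_l)$, with a rank $\rho\in\mathbb Z$ and recommendations $x_l\in S_l^\infty$. Its payoff function is $u_l$. Its discount factor is $\delta_l$ if $|\rho|\le K$, and zero otherwise.

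Under player $i$'s prior, draw $k\sim w$, $\gamma\sim\nu_i$ and $x\sim Q$ independently, and give each player $l$ the type $(k+\gamma_l,x_l)$. These **normal states** have total mass one.

*A suspicion that fades.* For each used action $a$ of player $i$, fix distinct profiles $b(a),b'(a)\in S_{-i}$ with $q(b(a)|a)>0$. For each integer $m\ge1$ we define a forecast $P_{im}(\cdot|h,a)\in\mathcal P(S_{-i})$ and a likelihood ratio $Z_{im}(h)$, on histories with $Q(h)>0$. Start from $Z_{im}=1$ at the null history, and put

$$Z_{im}(h,(a,s_{-i}))=Z_{im}(h)\,\frac{P_{im}(s_{-i}|h,a)}{q(s_{-i}|a)}.$$

If $|h|<m$ or $Z_{im}(h)=0$, let $P_{im}(\cdot|h,a)=q(\cdot|a)$. Otherwise obtain it from $q(\cdot|a)$ by moving the fraction $\min\{1,\zeta/Z_{im}(h)\}$ of the mass at $b(a)$ to $b'(a)$. Then

$$Z_{im}(h)\,\|P_{im}(\cdot|h,a)-q(\cdot|a)\|_1\le2\zeta.\tag{10.4}$$

Under $Q$, the process $Z_{im}$ is a nonnegative supermartingale, so it converges almost surely. After date $m$, each occurrence of a profile $(a,b(a))$ either lowers it by $\zeta$ or leaves it at zero. Such profiles occur infinitely often. Hence $Z_{im}$ almost surely reaches zero, and stays there. Choose dates $H_m>m$ with

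$$\sum_{m}\sum_iQ\big(Z_{im}(x^{H_m})>0\big)\le\epsilon/3.$$

Call $h$ **calm** if $Q(h)>0$ and $Z_{im}(h^{H_m})=0$ for all $i$ and all $m$ with $H_m\le|h|$. Prefixes of calm histories are calm. An **alarm** is a history that is not calm but whose proper prefixes are. A **label** is an alarm followed by $D$ further profiles.

*Link states.* We shall choose integers $K<\rho_1<\rho_2<\cdots$. Rank $\rho$ has **level** $m$ if $\rho_m\le\rho<\rho_{m+1}$. For each player $i$ and each rank $\rho$ of level $m$, add **link states** of total mass $Cw(\rho)$, as follows.

Draw $x_i\sim q_i^\infty$. Generate a history date by date, using $x_{it}$ for player $i$ and drawing the others' actions from $P_{im}(\cdot|h,x_{it})$. Stop on reaching a label $f$. This happens by date $H_m+D$, since a generated history has either $Q(h)=0$ or $Z_{im}(h)>0$. Player $i$ has type $(\rho,x_i)$. Each opponent $l$ is the head of a script for $(l,f)$.

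Use fresh scripts for each $(i,\rho,f)$, installed at a scale equal to the mass of the corresponding link states. If some action is unused, then $D=0$ and that action cannot occur before the last date of $f$. In this case use strong scripts.

Let $M_m$ bound the total mass, at scale one, of our scripts for the finitely many histories of length at most $H_m+D$. Link states and scripts together have mass at most

$$\sum_m nC(1+nM_m)\,w(\{\rho\ge\rho_m\}).$$

Choose the $\rho_m$ to make this at most $\epsilon/3$. This part of the measure is the same for all players. So after normalization $\pi_i\le r\pi_j$ whenever $\nu_i\le r\nu_j$.

Let $E$ be the set of normal states in which $|k|\le K-2n$ and every prefix of $x$ is calm. Then

$$\pi_i(E)\ge\frac{1-2\epsilon/3}{1+\epsilon/3}\ge1-\epsilon.$$

A type occurring in $E$ has no link states, and can meet only ranks in $[-K,K]$. It is therefore certain of $\theta$.

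**10.5. What a Normal Type Believes.** Say that a rank **obeys at $h$** if, almost surely, a normal type of that rank plays its current recommendation whenever $h$ is reached. Part (iii) of Definition 6.1 follows once all ranks obey at all calm histories.

Let $h$ extend a calm history by at most $D$ dates. No prefix of $h$ is then a label. Consider a type $(\rho,x_i)$ that has obeyed along $h$ and is now recommended $a$. Its posterior is proportional to prior mass times the probability of reaching $h$. We divide these quantities by $w(\rho)\prod_{t\le|h|}q(h_{-i,t}|h_{it})$ and call the results **weights**.

If the opponents in normal states with order $\gamma$ obey along $h$, those states have weight

$$\nu_i(\gamma)\,w(\rho-\gamma_i)/w(\rho).\tag{10.6}$$

The ratio of the $w$'s lies in $[\lambda^n,\lambda^{-n}]$. Given $\gamma$, the opponents' current recommendations have distribution $q(\cdot|a)$.

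Suppose $\rho$ has level $m$. By Lemma 10.2, a link state reaches $h$ exactly when its label extends $h$. So the link states have weight $CZ_{im}(h)$, and in them the opponents' current actions have distribution $P_{im}(\cdot|h,a)$. Suppose $q$ has margin $\kappa>0$. By (10.4), the contribution of link states to the weighted gain from $a$ over any $b\ne a$ is

$$\text{at least }-2C\zeta\ \text{ always, and at least }C\kappa\ \text{ if }m>|h|.\tag{10.7}$$

Ranks below $\rho_1$ have no link states, so the first bound holds for them too.

**Proof of Theorem 8.3: Uniqueness.** Let $4g$ be the least value of the left side of (8.2). Then $0<4g\le\kappa\le1$. Take $D=0$, $C=1/g$, $\zeta=g^2$, and $\lambda$ with $\lambda^{-n}\le1+g$.

Consider any equilibrium, or any BSP if the scripts are strong. We use induction on the length of a calm history $h$. Suppose all ranks obey at its proper prefixes. Then (10.6) holds for every order, and normal states have total weight at most 2.

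A rank of level greater than $|h|$ has weighted gain at least $C\kappa-2>0$, by (10.7). So all sufficiently high ranks obey at $h$.

Now suppose all ranks above $\rho$ obey at $h$. For a type of rank $\rho$, the players with $\gamma_j>\gamma_i$ have higher ranks, and so obey. By (8.2) and (10.6), normal states contribute at least $4g-g$ to its gain. Link states contribute at least $-2g$. The total is positive, so rank $\rho$ obeys. By downward induction all ranks obey at $h$. //

**Proof of Theorem 6.2.** For each $i$ fix an order $\gamma^i$ with $\gamma^i_i=1$. Let

$$\nu_i(\gamma^i)=\frac r{r+n-1},\qquad\nu_i(\gamma^j)=\frac1{r+n-1}\quad(j\ne i).\tag{10.8}$$

The left side of (8.2) is at least $(r\kappa-(n-1))/(r+n-1)>0$. Apply Theorem 8.3, whose proof is completed in 10.9 and 10.10. //

**Proof of Theorem 7.1: Uniqueness.** A patient type needs its opponents to obey for some time to come, even if it deviates. Only finitely many ranks are patient, so a bounded look-ahead will suffice.

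Take $\lambda=1/2$, and fix $K$ as in 10.3. Let $\delta=\max_i\delta_i$, and choose an integer $d\ge1$ with $\delta^d/(1-\delta)\le\kappa/4$. Put

$$D=(2K+1)d,\qquad B=2^n\big(\min_sq(s)\big)^{-D},\qquad C=2B/\kappa,\qquad\zeta=\kappa/(16C).$$

Use (10.8), with $r$ so large that $\eta=1-\nu_i(\gamma^i)$ satisfies $16dB\eta\le\kappa$. Define

$$D(\rho)=\begin{cases}D&\text{if }\rho>K,\\(\rho+K)d&\text{if }|\rho|\le K,\\0&\text{if }\rho<-K.\end{cases}$$

Fix an equilibrium and a calm history $h$ at whose proper prefixes all ranks obey.

**Claim:** *Each rank $\rho$ obeys at every $h'$ that extends $h$ by at most $D(\rho)$ dates. Moreover $h'$ has positive probability for almost every type of that rank whose recommendations agree with its actions in $h'$.*

The second assertion ensures that obedience is what the type's strategy prescribes at $h'$. The type therefore obeys even if $h'$ arises from an opponent's deviation. Taking $h'=h$ in the Claim completes an induction on $|h|$, and so proves uniqueness.

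**Proof of Claim.** We use downward induction on $\rho$ and, for each $\rho$, induction on $|h'|$. A normal state can reach $h'$ only if $x^{|h|}=h$. So, whatever is played after $h$, normal states have weight at most $B$ at $h'$. Those with $\gamma\ne\gamma^i$ have weight at most $B\eta$.

A rank of level greater than $|h|+D$ is myopic and has link weight $C>0$. By (10.7) its weighted gain is at least $C\kappa-B>0$. This starts the induction.

Suppose the Claim holds for all ranks above $\rho$. Under the order $\gamma^i$ all opponents of $i$ have higher ranks. Since $D(\cdot)$ is nondecreasing, they obey along $h'$ and at $h'$. By (10.6) this order has weight at least $1/4$, so $h'$ has positive probability.

If $|\rho|>K$ the type is myopic. Its weighted gain is at least

$$\kappa/4-B\eta-2C\zeta\ge\kappa/16>0.$$

If $|\rho|\le K$ the type has no link states. It gives orders other than $\gamma^i$ probability at most $4B\eta\le\kappa/(4d)$. Every higher rank $\rho'$ has $D(\rho')\ge D(\rho)+d$. So under $\gamma^i$ the opponents obey at the next $d$ dates, the current one included, whatever player $i$ does.

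Compare obeying at these $d$ dates with any continuation that starts by disobeying. Under $\gamma^i$, obedience gains at least $\kappa$ in expectation at the first date. It loses nothing in expectation at the others, since recommendations are independent across dates. Under other orders it loses at most $d$ over these dates. Afterwards it loses at most $\delta^d/(1-\delta)$. The net gain is at least

$$\tfrac34\kappa-\tfrac14\kappa-\tfrac14\kappa>0.$$

So the type obeys at $h'$. //

**10.9. Existence.** Suppose countably many agents each choose from a nonempty compact convex subset of a locally convex Hausdorff space. Suppose each payoff is continuous in the product topology and affine in the agent's own choice. Then a Nash equilibrium exists, by the fixed point theorem of Glicksberg (1952) applied to the product of the best reply correspondences. The payoffs below are continuous because they are sums, with summable weights, of bounded continuous functions.

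We define one strategy profile for the space of 10.3. Take the calm histories in order of length. At each, let normal types play their recommendations. Let the countably many script types play a Nash equilibrium of the resulting one-shot game, with states weighted by their probability of reaching that history.

Now fix an alarm $h$. The **tag** of a normal type is its rank together with its next $D$ recommendations. A script type is its own tag. There are countably many tags. Let each tag with positive discount factor choose a mixed continuation strategy, with the weak topology. Let each pair of a myopic tag and a continuation history choose a mixed action. Take a Nash equilibrium among these agents, each evaluating payoffs under its player's prior, and convert mixed strategies to behavior strategies.

Script types now satisfy (R) everywhere, so Lemma 10.2 applies. A normal state thus reaches the alarm $h$ exactly when $x^{|h|}=h$, and a link state exactly when its label begins with $h$. In both cases a normal type's recommendations after date $|h|+D$ are independent of all tags. They tell it nothing about the opponents' continuation play. So what is optimal for its tag is optimal for the type.

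It remains to check normal types at calm histories. For Theorem 8.3, the inequalities in the uniqueness proof show that obedience is optimal. For Theorem 7.1, the proof of the Claim applies to our profile, since at each relevant history a normal type either obeys by construction or optimizes. It shows that a best reply must obey for as long as the history is calm. Our strategy does so, and continues optimally from the alarm on. Hence the profile is an equilibrium. //

**10.10. Convergence.** On $E$ the path is $x$, so its empirical distribution converges to $q$ by the strong law of large numbers.

Let $F$ be the set of infinite paths with only calm prefixes. Conditional on $E$, play has law $Q(\cdot|F)$. This law is absolutely continuous with respect to both $Q$ and the marginal of $\mu_i$ on $S^\infty$. Blackwell and Dubins (1962) show that if $P\ll P'$, the conditional laws of the future under $P$ and $P'$ merge in total variation, $P$-almost surely. Applying this twice gives $\mu_i(ds_{t+1}|s^t)\to q$ almost surely on $E$. This completes the proofs of Theorems 6.2, 7.1 and 8.3. //

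**Proof of Theorem 8.5.** For each $i$ fix distinct $b_i,b_i'\in S_{-i}$, each containing an unused action. Normal types are again pairs $(\rho,x_i)$, but now all are myopic and $\rho\in\{0,1,2\}$.

- Rank 0 has payoff $u_i$.
- Rank 1 has payoff $u_i$ from used actions and $-2$ from unused ones.
- Rank 2 has payoff $-2$ from unused actions. A used action $a$ pays $-(y(a)-1)^2$ against $b_i$, pays $-y(a)^2$ against $b'_i$, and pays zero otherwise. The $y(a)$ are distinct numbers in $(0,1)$.

Fix $0<\eta<\kappa/n$. In normal states, $x\sim Q$ is independent of the ranks. For each $i$, the profile in which $i$ has rank 1 and the others rank 2 has mass 1. For each $i$, the profile in which $i$ has rank 0 and the others rank 1 has mass $\eta$. The profile in which all have rank 0 has mass $\eta^2$. Let $E$ be this last event.

For each $i$ and $t\ge1$ add link states of mass $c_t>0$. Draw $x\sim Q$ and give player $i$ the type $(2,x_i)$. Draw $b=b_i$ with probability $y(x_{it})$, and $b=b'_i$ otherwise. The opponents are heads of fresh strong scripts for $(x^{t-1},(x_{it},b))$, installed as before. Choose the $c_t$ so small that the total mass is finite, and normalize. This is the common prior.

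Now call $h$ calm if $Q(h)>0$. Take any BSP, and a calm $h$ of length $t-1$ along which all ranks have obeyed. Ranks 1 and 2 never play unused actions, and rank 2 never meets rank 0. So a type of rank 2 can face $b_i$ or $b_i'$ at $h$ only in link states of index $t$. These have positive weight, and conditional on them $b_i$ has probability $y(x_{it})$. Hence rank 2 obeys.

The gain from obedience for rank 1, over any other used action, is then at least a positive multiple of $\kappa-(n-1)\eta>0$. So rank 1 obeys. The gain for rank 0 is in turn at least a positive multiple of $\eta\kappa-\eta^2>0$. By induction on $t$, play on $E$ is $x$.

Existence follows as in 10.9, with $D=0$ and ranks as tags. Convergence follows as in 10.10. //
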